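# Fitting One Fact and One Binary Clause to Ground Examples Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest recursive logic programs consist of one fact and one clause with a single body literal. We prove that it is undecidable whether some program of this form is consistent with given ground examples. This holds over a fixed signature with function symbols and without background knowledge. It also holds when one fixed nonground fact is supplied and only the clause is sought. We further exhibit a class of one-clause hypotheses that is polynomially PAC-learnable although its consistency problem is complete for the recursively enumerable sets. It consists of the constrained two-literal clauses of a certain fixed arity, over one unary function symbol and finitely many constants, with nonground facts as background knowledge. These results supply proofs for two undecidability claims of Kietz and Džeroski and refute their theorem that polynomial PAC-learnability places the consistency problem in RP.

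## 1 Introduction

Programs such as `append` and `member` have one fact and one *binary clause*, that is, one definite clause with a single body literal.¹ Programs of this form were among the first targets of systems for learning recursion [1] and of learnability theory in Inductive Logic Programming (ILP) [8]. We ask whether a learner can always tell if such a program fits its data. The setting is that of Kietz and Džeroski [12], specialized to definite programs and ground examples.

**Definition 1 (ILP-consistency problem)** *An instance of $(\models,LB,LE,LH)$ consists of*

- *background knowledge $B\in LB$, and*
- *finite sets $E^+,E^-\subseteq LE$ of ground atoms, none of which follows from $B$.*

*A hypothesis $H$* covers *$e$ if $B,H\models e$. It is* consistent *if it covers every member of $E^+$ and no member of $E^-$. The question is whether $LH$ contains a consistent hypothesis.*

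Kietz and Džeroski state that this problem is undecidable for two binary clauses with a ground background fact, and for one binary clause with a nonground background fact and nonground examples [12, Corollaries 5 and 7]. They infer this from the undecidability of deduction. The inference has a gap: even if one hypothesis is hard to test, the examples may be fitted by a quite different one. A reduction has to control every hypothesis, using only finitely many examples.

We give two such reductions, both with ground examples over fixed signatures.

- Consistency is undecidable for one fact and one binary clause, with no background knowledge. The same construction proves both claims above, the second with a fixed background fact (theorem 9).
- With a fixed set of nonground background facts, one unary function symbol suffices (theorem 7). For constrained clauses, the resulting problem has a polynomial coverage test and is polynomially PAC-learnable (corollary 8).

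Section 2 fixes the models of learnability. Section 3 reviews deduction with binary clauses and lists decidable cases. Section 4 proves the learnability result and section 5 the lower bounds. Section 6 compares them with earlier work.

¹ Logic programming terminology follows Lloyd [13].

## 2 Learnability Models

The size of a clause or example is its number of symbol occurrences.

**Definition 2 (Polynomial PAC-learning, after [12])** *A problem is polynomially PAC-learnable if coverage can be tested in polynomial time and some algorithm does the following. It receives $B$, $\epsilon$, $\delta$ and independent examples from an arbitrary distribution, labeled by a target in $LH$. With probability greater than $1-\delta$ it returns a member of $LH$ with error at most $\epsilon$. The required sample size is polynomial in $1/\epsilon$, $1/\delta$ and the sizes of $B$, the target and the largest example. The running time is polynomial in these quantities and the sample size.*

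**Definition 3 (Consistent identification in the limit [9, 12])** *An algorithm consistently identifies a problem in the limit if, on every enumeration of $LE$ labeled by a target in $LH$, its conjectures agree with the examples seen so far and converge to one correct hypothesis.*

The usual link between learning and consistency is the following.

**Theorem 1 (Pitt and Valiant [15], as stated in [3, Proposition 2.6])** *Suppose that coverage is polynomial-time decidable, and that every sample with a consistent hypothesis has one of polynomial size. Then polynomial PAC-learnability implies that the consistency problem is in RP.*

Theorem 1 of [12] asserts this without the assumption on size. Ten Cate et al. [3] point out that the assumption is often left tacit and that this has led to errors. Corollary 8 shows that, without it, not even decidability follows.

## 3 Complexity Problems for Binary Clauses

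### 3.1 Deduction

We work in a language with infinitely many constants and write $[A]$ for the set of ground instances of an atom $A$. For a binary clause $H$, a *step* from $u$ to $v$ is a ground instance $v\leftarrow u$ of $H$. A *run* is a sequence of zero or more consecutive steps. If $B$ is a set of facts, then $B,H\models e$ iff some run leads from a ground instance of a fact in $B$ to $e$.

The *orbit* of a fact $A_0$ is the sequence $A_0,A_1,\ldots$ in which $A_{t+1}$ is the resolvent of $A_t$ and $H$. It stops when no resolvent exists. The atoms reachable in one step from $[A_t]$ are exactly those in $[A_{t+1}]$.

**Theorem 2 (Schmidt-Schauss [18])** *It is decidable whether a ground atom follows from a ground fact and one binary clause. With two binary clauses this is undecidable.*

**Theorem 3 (Hanschke and Würtz [11]; see also [7])** *It is undecidable whether a nonground query has an answer with respect to one nonground fact and one binary clause.*

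The first half of theorem 2 does carry over to learning. We record it with two elementary cases.

**Proposition 4** *Let $B$ be a finite set of facts. The ILP-consistency problem is decidable if*

1. *the hypothesis is one binary clause and $B$ is ground,*
2. *the hypothesis is one binary clause and the only function symbols are constants, or*
3. *the hypothesis is one fact.*

**Proof:** The case $E^+=\emptyset$ is trivial. In case 1, the head must generalize a positive example and the body must generalize a member of $B$. This leaves finitely many clauses up to renaming, and theorem 2 tests each of them. In case 2, both predicates must come from the input. There are finitely many clauses up to renaming variables and new constants, and coverage is decidable. In case 3, it suffices to test the least general generalization (lgg) [16] of $E^+$. □

### 3.2 Restrictions of LH

**Definition 4 (Constrained and generative clauses)** *A clause is* constrained *if its head contains all its variables, and* generative *if its body does.*

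**Definition 5 (Monadic signature)** *In this paper, a* monadic signature *consists of one predicate $p$ of any arity, one unary function symbol $s$, and finitely many constants.*

## 4 Positive Result

Fix a monadic signature $\Sigma$ in which $p$ has arity $k$. All constants hidden in $O$-notation may depend on $\Sigma$.

**Lemma 1** *For a finite set of facts $B$, a constrained binary clause $H$ and a ground atom $e$, all over $\Sigma$, the relation $B,H\models e$ is decidable in polynomial time.*

**Proof:** Let $N$ be the input size. As $H$ is constrained, a ground atom has at most one predecessor. Let $e_0=e$, and let $e_{t+1}$ be the predecessor of $e_t$ when it exists. It suffices to show that if some $e_t$ is an instance of a fact in $B$, then this happens for some $t=O(N)$.

A ground term $s^j(\alpha)$ is given by its exponent $j$ and its constant $\alpha$. If body argument $i$ is ground, it is argument $i$ of $e_{t+1}$. Otherwise, choose a head position $\pi(i)$ containing its variable. Argument $i$ of $e_{t+1}$ is then argument $\pi(i)$ of $e_t$, with the exponent changed by a fixed integer of absolute value at most $N$. Use these rules to extend the sequence formally to all $t$, allowing negative exponents.

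Within $k$ iterations, $\pi$ takes each position to a ground argument or into a cycle whose length divides $k!$. Fix $\rho$ with $k\le\rho<k+k!$. The constants in $e_{\rho+k!z}$ then do not depend on $z\ge0$, and the exponents are affine functions of $z$ with integer coefficients of magnitude $O(N)$.

Being an instance of a given fact is a conjunction of conditions on these constants and of affine equations and inequalities in $z$, again with coefficients $O(N)$. Its truth value is therefore constant from some $z_0=O(N)$ onward. Hence a successful $z>z_0$ can be replaced by $z_0$. □

**Theorem 5** *Over a fixed monadic signature, the problem ($\models$, finite sets of facts, ground atoms, a constrained binary clause) is polynomially PAC-learnable and consistently identifiable in the limit.*

**Proof:** A clause has $2k$ arguments, each given by an exponent and a variable or constant. Up to renaming there are $O(N^{2k})$ clauses of size at most $N$. Enumerate the constrained ones by size and return the first that agrees with the sample.

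If the target has size $N$, this takes polynomial time by lemma 1, and the output is one of $O(N^{2k})$ clauses. A clause with error greater than $\epsilon$ agrees with $M$ random examples with probability at most $e^{-\epsilon M}$. By the union bound, as in [2], $M=O(\epsilon^{-1}\log(N/\delta))$ examples suffice. On a complete enumeration of examples, the same algorithm converges to the first correct clause. □

## 5 Negative Results

Both reductions start from Hilbert's tenth problem.

**Theorem 6 (Davis, Putnam, Robinson and Matiyasevich [6, 14])** *For every recursively enumerable (r.e.) set $S$ of positive integers there is an integer polynomial $P$ such that $y\in S$ iff $P(y,\bar z)=0$ for some positive integers $\bar z$.*

Fix an r.e.-complete set $S$. We use the following normal form.

**Lemma 2** *There is a finite system $\Phi$ in unknowns $x_1,\ldots,x_n$, $n\ge2$, ranging over the nonnegative integers, with these properties.*

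- *It consists of $x_1=1$ and equations $x_k=x_i+1$ and $x_k=x_ix_j$, where $k\ne i$.*
- *A positive integer $y$ is in $S$ iff $\Phi$ has a solution with $x_2=y$.*
- *In every solution, the factors of every product are positive.*

**Proof:** Write $P=0$ as an equation between two expressions built from $1,y,\bar z$ by addition and multiplication. Name each subexpression by an unknown, using $x_1$ for $1$ and $x_2$ for $y$. Replace each equation $u+v=z$ by Julia Robinson's equation [17]

$$(uz+1)(vz+1)=z^2(uv+1)+1,$$

which is equivalent to it for $z>0$, and name the new subexpressions. Write each remaining equation $x'=x$ between distinct unknowns as $x'=x\,x_1$. Finally, for every unknown $x$ introduced so far, add $x=x'+1$ with a new unknown $x'$. □

### 5.1 Undecidability of a Polynomially Learnable Class

**Theorem 7** *There are a monadic signature $\Sigma$ and a fixed finite set $B$ of nonground facts such that consistency for one constrained binary clause over $\Sigma$, with background knowledge $B$, is r.e.-complete. The problem remains undecidable if all binary clauses over $\Sigma$ are allowed.*

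The unknowns of $\Phi$ will be exponents in the clause. Recursion then multiplies them.

**Example 1** Take the fact $p(V,W,V,W)$ and the clause

$$p(T,X,Y,Y')\leftarrow p(s(T),s^{j}(X),s^{i}(0),s^{k}(0)),\qquad i\ge1.$$

Going back $t\ge1$ steps from $p(0,0,a,a)$ gives $p(s^t(0),s^{tj}(0),s^i(0),s^k(0))$. This is an instance of the fact iff $t=i$ and $tj=k$. So $p(0,0,a,a)$ is covered iff $k=ij$. ◇

**Definition 6 (Monadic encoding)** *The predicate $p$ has $2n+2$ arguments: a* mode*, a* clock*, $n$* counters *and $n$* gauges*. The constants are $0$, $a$, $\nu_1,\ldots,\nu_{2n+3}$ and one mode constant for each fact.*

*The facts of $B$ and the positive examples are given in table 1. Arguments of a fact that are not shown are distinct new variables. Each example has the mode of its fact. Unless stated otherwise, its counters are $0$ and its gauges are $a$.*

| Fact for | Clock | Other arguments | Positive examples |
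|---|---|---|---|
| $1\le l\le2n+3$, with mode $\mu_l$ | $s(\nu_l)$ | | clock $\nu_l$ |
| test $(i,\eta)$, $1\le i\le n$, $\eta\in\{0,1\}$ | $s(a)$ | counter $i$: $s^\eta(V)$; gauge $i$: $V$ | see below |
| $x_1=1$ | $s(a)$ | gauge 1: $s(0)$ | clock $a$ |
| $x_k=x_i+1$ | $s(a)$ | gauge $i$: $V$; gauge $k$: $s(V)$ | clock $a$ |
| $x_k=x_ix_j$ | $V$ | counter $j$: $W$; gauge $i$: $V$; gauge $k$: $W$ | clock $0$ |
| the input $y$ | $s(a)$ | counters 1 and 2: $V$ | clock $a$; counter 1: $s^{y-1}(0)$ |

Table 1: Facts and Positive Examples of the Monadic Encoding

*For test $(i,\eta)$, take all atoms with its mode, clock $a$, and counters and gauges in $\{0,s(0),a\}$. Such an atom is positive if counter $i$ is $s^\eta(0)$, and negative otherwise.*

*In addition, a ground atom over $\Sigma$ with at most one $s$ in each argument is negative if its first argument is not a mode constant, or if its mode is $\mu_l$ and its clock is neither $\nu_l$ nor $s(\nu_l)$.*

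No example is an instance of a fact, and only one example depends on $y$. For nonnegative integers $c=(c_1,\ldots,c_n)$, let $H_c$ be the constrained clause

$$p(M,T,\bar X,\bar Y)\leftarrow p\big(M,s(T),s^{c_1}(X_1),\ldots,s^{c_n}(X_n),s^{c_1}(0),\ldots,s^{c_n}(0)\big).$$

**Lemma 3** *A binary clause over $\Sigma$ is consistent iff it is a variant of $H_c$ for a solution $c$ of $\Phi$ with $c_2=y$.*

**Proof:**

The **if** direction

Going back $t\ge1$ steps with $H_c$ keeps the mode, adds $t$ to the clock, adds $tc_i$ to counter $i$, and sets gauge $i$ to $s^{c_i}(0)$. So every $H_c$ covers the positive examples of the first two rows and no negative example. The examples of the last four rows are covered iff, respectively,

$$c_1=1,\qquad c_k=c_i+1,\qquad c_i\ge1\text{ and }c_k=c_ic_j,\qquad y-1+c_1=c_2.$$

By lemma 2, these conditions hold together iff $c$ solves $\Phi$ and $c_2=y$.

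The **only if** direction

It remains to show that a consistent $H$ is a variant of some $H_c$. Its head generalizes all positive examples. Every position holds at least two different constants in these examples, and any two positions differ in one of them. So the head is $p(M,T,\bar X,\bar Y)$ with distinct variables.

The body contains at most $2n+2$ constants. Choose $l$ such that neither $\mu_l$ nor $\nu_l$ occurs in $H$, and take a run deriving the positive example with mode $\mu_l$. It starts at the fact with that mode. Otherwise, replacing $\mu_l$ by $a$ throughout the run would derive a negative example.

The body thus unifies with this fact. Its first argument is a variable $M'$, and its second is $T'$ or $s(T')$ for another variable $T'$. Give $M'$ and $T'$ the values that match the fact, and give all other variables the value $a$. The resulting head is covered and so is not negative. This forces $M=M'$ and $T=T'$. The second body argument must be $s(T)$, since the clock changes in the run.

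Hence modes never change, and a test example is covered iff it is reached from its own fact in one step. Let $\beta$ and $\gamma$ be the body arguments at counter $i$ and gauge $i$. An example of test $(i,\eta)$ is covered iff $\beta=s^\eta(\gamma)$ is solvable once the head variables have their values from the example.

For $\eta=0$, solvability depends on the value of $X_i$. So $X_i$ occurs in exactly one of the two terms. Write that term as $s^{c_i}(X_i)$ and the other as $s^{c'}(\alpha)$, with $\alpha$ a variable or constant. Consider the positive example with $X_i=0$ and all other counters and gauges equal to $a$. It shows that $c'\le c_i$ and that $\alpha$ has the value $s^{c_i-c'}(0)$. So $\alpha$ is not a head variable. If it were any other variable, the negative example with $X_i=a$ would also be covered. Thus $\alpha=0$ and $c'=c_i$.

Finally, test $(i,1)$ excludes $\beta=s^{c_i}(0)$, $\gamma=s^{c_i}(X_i)$. So $\beta=s^{c_i}(X_i)$ and $\gamma=s^{c_i}(0)$. □

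Lemma 3 reduces $S$ to both problems of theorem 7. For constrained clauses the problem is r.e. by lemma 1. This proves the theorem.

**Corollary 8** *By theorems 5 and 7, there is a monadic signature over which ($\models$, finite sets of facts, ground atoms, a constrained binary clause) is polynomially PAC-learnable and consistently identifiable in the limit, while its consistency problem is r.e.-complete.*

### 5.2 Undecidability for One Fact and One Binary Clause

**Theorem 9** *There are a finite signature and a nonground fact $C$ for which the following problems are r.e.-hard. The examples are ground atoms over this signature, and hypotheses may use any symbols.*

1. *($\models$, $\emptyset$, ground atoms, one fact and one binary clause).*
2. *($\models$, $\{C\}$, ground atoms, one binary clause).*
3. *($\models$, $\{q\}$, ground atoms, two binary clauses), where $q$ is a propositional fact.*

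*Parts 1 and 2 also hold if the binary clause is required to be generative.*

In section 5.1, each test had its own fact. Now all tests must take place in a single orbit, and in part 1 the hypothesis also chooses where the orbit starts. We put the tests in a list. The examples will force the clause to remove one list cell per step and to match it against an unknown pattern.

Let $m$ be $n$ plus the number of product equations of $\Phi$. We use *slots* $0,\ldots,m$. Slot $i$, for $1\le i\le n$, belongs to $x_i$. Each slot above $n$ belongs to one product equation. A *cell* is a tuple of $2m+3$ terms: a *display*, and a left and a right field for each slot.

We write $\langle j:t,t'\rangle$ for a cell with fields $t,t'$ in slot $j$, and $\langle t\rangle$ for a cell with display $t$. The cell $\langle\rangle$ has no specified entry. Each unspecified entry, like each underscore, is a variable occurring nowhere else.

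The function symbols are $s$ (unary), $h$ (arity $n+1$), $\mathit{cons}$ (arity $2m+4$), and constants including $\mathit{nil}$. For a cell $I$ we write $[I\mid t]$ for $\mathit{cons}(I,t)$. Every term has a unique form $[I_1,\ldots,I_\ell\mid z]$ in which $z$ does not begin with $\mathit{cons}$. We call $\ell$ its *length* and $z$ its *end*. It is *closed* if $z=\mathit{nil}$ and *open* otherwise.

Atoms have the form $p(L,R_0,\ldots,R_n)$, with a *list* $L$ and *registers* $R_i$. An atom is called open or closed, and is given a length, according to its list.

**Definition 7 (The fact $C$)** *Let*

$$C=p\big([\langle0:W,R_0\rangle,I_1,\ldots,I_r\mid W],\,R_0,\ldots,R_n\big).$$

*The cells $I_1,\ldots,I_r$ form the following groups. Variables other than $R_0,\ldots,R_n$ are local to their group.*

- *For each $1\le i\le n$: $\ \langle i:V,\_\rangle,\ \langle i:s(V),\_\rangle$.*
- *For $x_1=1$: $\ \langle1:s(V),V\rangle$.*
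- *For $x_k=x_i+1$: $\ \langle i:V,V'\rangle,\ \langle k:s(V),V'\rangle$.*
- *For $x_k=x_ix_j$, with slot $l$:*
$$\langle l:h(R_0,\ldots,R_n),h(Y_0,\ldots,Y_n)\rangle,\quad\langle i:R_1,Y_1\rangle,\quad\langle k:R_j,Y_j\rangle.$$
- *Enough cells $\langle\rangle$ to make $r\ge K$, where $K=3m+6$.*

The fact $C$ states the equations. A second list, described by the examples, makes the clause interpret them correctly.

**Definition 8 (Checkpoints)** *Put $g'=h(V_0,\ldots,V_n)$ and $g=h(g',Y_1,\ldots,Y_n)$. Let $Q$ be the cell with fields $V_i,U_i$ in slot $i$ for all $1\le i\le n$. The closed list $w$ of length $K$ consists of the following blocks, in order, with disjoint variables.*

- *Block $0$: $\ \langle\rangle,\ \langle g\rangle,\ Q,\ \langle h(\_,U_1,\ldots,U_n)\rangle$.*
- *Block $j$, for $1\le j\le m$: $\ \langle j:V,U\rangle,\ \langle j:V,U'\rangle,\ \langle h(U,U',\_,\ldots,\_)\rangle$.*
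- *The last block: $\ \langle2:s^y(V),V\rangle,\ \langle\rangle$.*

*Let $w_\ell$ be the suffix of $w$ of length $\ell$. The* checkpoints *are*

$$\begin{aligned}
D_K&=p(w,g,\_,\ldots,\_), & D_{K-1}&=p(w_{K-1},g',Y_1,\ldots,Y_n),\\
D_{K-2}&=p(w_{K-2},\_,V_1,\ldots,V_n), & D_{K-3}&=p(w_{K-3},\_,U_1,\ldots,U_n),\\
D_1&=p(w_1,\_,\ldots,\_), & D_0&=p(\mathit{nil},\_,\ldots,\_),
\end{aligned}$$

*and, whenever $w_\ell$ begins with block $j$, $1\le j\le m$,*

$$D_\ell=p(w_\ell,\_,\ldots,\_),\qquad D_{\ell-2}=p(w_{\ell-2}\{U'/U\},\_,\ldots,\_),$$

*where the substitution identifies the variables $U$ and $U'$ of block $j$.*

**Definition 9 (The examples)** *Let $d$ be the largest term depth and $\lambda$ the largest number of leaves among $C$ and the checkpoints. The constants of the signature are $\mathit{nil}$ and a set $\Gamma$ of $2\lambda$ further constants.*

*The examples are all ground atoms over the signature, with term depth at most $d+1$, that are open, or are closed and have the length of a checkpoint. An example is positive iff it is an instance of $C$ or of a checkpoint.*

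The examples are finitely many and computable from $y$. Neither $C$ nor the signature depends on $y$. Every instance of $C$ has length greater than $K$, so every open example of length at most $K$ is negative.

In the next two lemmas, $A_0$ is any fact and $H$ any binary clause that together are consistent with the examples.

**Lemma 4** *The clause $H$ has the form*

$$p(L,X_0,\ldots,X_n)\leftarrow p([J\mid L],\beta_0,\ldots,\beta_n),$$

*with distinct head variables, a cell $J$ and terms $\beta_i$. The orbit of $A_0$ contains an open instance of $C$, followed later by variants of all checkpoints in order of decreasing length.*

**Proof:** A *Skolem instance* of an atom replaces its variables by distinct constants of $\Gamma$ that do not occur in it. Let $D$ be $C$ or a checkpoint, and let $e$ be a Skolem instance of $D$. As $e$ is positive, it is an instance of an orbit atom $G$.

We claim that $G$ is an instance of $D$. As $G$ generalizes $e$, it is over the signature, with depth at most $d$ and at most $\lambda$ leaves. Take a Skolem instance $e'$ of $G$, which is covered. If $D=C$, then $e'$ is an open example and hence an instance of $C$. If $D=D_\ell$, then $e'$ has length at most $\ell$ and cannot be open. So it is closed of length $\ell$ and hence an instance of $D_\ell$. Replacing the new constants by variables again proves the claim.

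Let $G_C,G_0,G_1$ be orbit atoms obtained in this way for $C,D_0,D_1$. The atom $G_C$ is open. The atoms $G_0,G_1$ have no repeated variable, and their registers and cell entries are variables or constants of $\Gamma$.

Every orbit atom after the first is an instance of the head of $H$. There are at least three checkpoints, so the head generalizes Skolem instances of two of them. It is therefore over the signature and has depth at most $d$. Its list has some length $\kappa\le K$ and ends in a variable $L$.

We next show that the list of the body also ends in $L$. At most one of $G_0,G_1$ is last in the orbit, so one of them, $G$, unifies with the body. Choose a ground substitution $\theta$ taking the body into $[G]$. As $G$ has no repeated variable, membership in $[G]$ only prescribes the symbols at the nonvariable positions of $G$. A body variable at such a position either faces a constant of $\Gamma$ or is the end of the body's list. Fix $a\in\Gamma$ and define $\theta'$ as follows.

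- A variable facing a constant of $\Gamma$ keeps its value.
- If the body's list ends in a variable, its value is closed of length at most 1. Keep that value, but replace each cell entry outside $\Gamma$ by $a$.
- Every other variable gets the value $a$.

Then $\theta'$ also takes the body into $[G]$. If the body's list did not end in $L$, we would have $L\theta'\in\Gamma$. The head under $\theta'$ would then be a covered open example of length $\kappa\le K$, which is impossible.

So the body's list ends in $L$ and has some length $\kappa'$. Each step preserves the end of the list and changes its length by $\kappa-\kappa'$. In particular, all orbit atoms after a closed one are closed, and $G_C$ precedes them. Thus $G_0$ is an instance of the head, which gives $\kappa=0$. Closed atoms of lengths 1 and 0 both occur, which gives $\kappa'=1$.

The orbit now has at most one closed atom of each length. Two Skolem instances of $D_\ell$ that use disjoint subsets of $\Gamma$ are therefore instances of the same orbit atom. This atom generalizes their lgg, which is $D_\ell$, and by the claim it is a variant of $D_\ell$. Finally, the head generalizes $D_0$, so its arguments are distinct variables. □

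We will use the following consequence for checkpoints $D_\ell$ and $D_{\ell'}$ with $\ell>\ell'$:

$$\text{the atoms reachable from }[D_\ell]\text{ in }\ell-\ell'\text{ steps are exactly those in }[D_{\ell'}].\tag{1}$$

Let $F_j,Z_j$ be the fields of slot $j$ in $J$. So far these are arbitrary terms, which may share variables with the rest of $H$.

**Lemma 5** *There are nonnegative integers $c_1,\ldots,c_n$ such that*

*(I) for $1\le j\le m$, $Z_j$ is a variable that occurs in $F_j$ and not in the head,*

*(II) $F_i=s^{c_i}(Z_i)$ for $1\le i\le n$,*

*(III) $\beta_0=h(X_0,\ldots,X_n)$, and*

*(IV) $\beta_i=s^{c_i}(X_i)$ for $1\le i\le n$.*

**Proof:** Call a constant *new* if it differs from $\mathit{nil}$ and does not occur in $H$.

(I) Let $w_\ell$ begin with block $j$, and let $a,b$ be distinct new constants. Take $v\in[D_{\ell-2}]$ in which $U$ has the value $a$ and all registers are $b$. By (1), $v$ is reached from some $u\in[D_\ell]$ by two steps, with substitutions $\theta_1$ and $\theta_2$.

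The list of $v$ is a suffix of that of $u$, so both $U$ and $U'$ have the value $a$ in $u$. Thus $Z_j\theta_1=Z_j\theta_2=a$, and $Z_j$ is a variable. It is not a head variable, since no argument of $v$ equals $a$.

We also have $F_j\theta_1=F_j\theta_2$, and this term is a proper subterm of $L\theta_1$. So $L$ does not occur in $F_j$. If $X_i$ occurs in $F_j$, then

$$\beta_i\theta_2=X_i\theta_1=X_i\theta_2=b,$$

so $L$ does not occur in $\beta_i$ either.

Suppose that $Z_j$ does not occur in $F_j$. Obtain $\theta_2'$ from $\theta_2$ by changing the first display in $L\theta_2$ from $h(a,a,\ldots)$ to $h(b,a,\ldots)$. In the intermediate atom, this leaves slot $j$ of the first cell unchanged. It also leaves register $i$ unchanged whenever $X_i$ occurs in $F_j$.

Obtain $\theta_1'$ from $\theta_1$ by matching the head to the new intermediate atom and setting $Z_j$ to $b$. No variable of $F_j$ changes its value. The body under $\theta_1'$ is therefore an instance of $D_\ell$ with $U=b$ and $U'=a$, because all other affected entries are unrestricted in $D_\ell$. Two steps lead from it to an atom outside $[D_{\ell-2}]$, contrary to (1).

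(II) By lemma 4, some run leads from an instance of $C$ to $[D_0]$. Every cell it removes is an instance of $J$. The first groups of definition 7 thus give a term $t$ such that both $t$ and $s(t)$ are instances of $F_i$. Write $F_i=s^{c_i}(F)$, where $F$ does not begin with $s$. If $F$ were not a variable, all instances of $F_i$ would begin with exactly $c_i$ symbols $s$. So $F$ is a variable, and it is $Z_i$ by (I).

(III) Replace the variables of $D_{K-1}$ by distinct new constants. By (1), the result is reached from $[D_K]$ in one step, with some substitution $\theta$. Since $g$ is displayed in the remaining list, $\beta_0\theta=h(X_0\theta,\ldots,X_n\theta)$.

Suppose that some $X_i$ is absent from $\beta_0$, and change its value. The body can change only in its first cell and in registers $1,\ldots,n$, so it stays in $[D_K]$. The head leaves $[D_{K-1}]$, contrary to (1). Hence every $X_i$ occurs in $\beta_0$. Each $X_i\theta$ occurs exactly once in $\beta_0\theta$, which proves (III).

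(IV) Replace the variables of $D_{K-3}$ by distinct new constants, with $a_i$ for $U_i$. Take a step to this atom from $[D_{K-2}]$, with substitution $\theta$. For $1\le i\le n$, the cell $Q$ and (II) give

$$X_i\theta=Z_i\theta=a_i,\qquad\beta_i\theta=F_i\theta=s^{c_i}(a_i).$$

Suppose that $X_i$ occurs in none of $\beta_1,\ldots,\beta_n$, and change its value. Slots $1,\ldots,n$ of $J$ contain no head variable, so the body stays in $[D_{K-2}]$. The head leaves $[D_{K-3}]$, again contrary to (1). So $X_i$ occurs in one of these terms. Among their values, only $\beta_i\theta$ contains $a_i$. Thus $\beta_i=s^{c_i}(X_i)$. □

Write $R_i(t)$ for register $i$ after $t$ steps of a run, and $\bar R(t)$ for the tuple of all registers. Parts (III) and (IV) say that

$$R_0(t)=h(\bar R(t+1)),\qquad R_i(t)=s^{c_i}(R_i(t+1))\quad(1\le i\le n).\tag{2}$$

Register 0 is thus a table of all later register values.

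**Lemma 6** *The system $\Phi$ has a solution with $x_2=y$ iff some fact and binary clause are together consistent with the examples of definition 9. In that case the fact can be taken to be $C$, and the clause can be taken generative and such that the orbit of $C$ is finite.*

**Proof:**

The **if** direction

By lemma 4, some run of $\tau$ steps leads from an instance of $C$, through $[D_K]$, to $p(\mathit{nil},a,\ldots,a)$, where $a$ is a constant. Every cell of its initial list is removed and so is an instance of $J$. By lemma 5, in slots $1,\ldots,m$ of these cells the right field is a subterm of the left field. For $1\le i\le n$, the fields of slot $i$ have the form $s^{c_i}(t),t$.

The cells of $C$ therefore give $c_1=1$ and all equations $c_k=c_i+1$ of $\Phi$. The last block of $w$ gives $c_2=y$.

Consider the group for $x_k=x_ix_j$. Its first cell makes the value of $h(Y_0,\ldots,Y_n)$ a subterm of $h(\bar R(0))$. The final registers are constants, so by (2) the subterms beginning with $h$ are exactly the terms $h(\bar R(t))$, $0\le t\le\tau$. Hence $\bar Y$ has the value $\bar R(t)$ for some $t$. The second cell gives $c_i=c_1t=t$, and the third gives $c_k=c_jt$. So $c_k=c_ic_j$.

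The **only if** direction

Let $c$ solve $\Phi$ with $c_2=y$. Put $N=\max_ic_i$ and $t^*=r+1+N$. Define $h^0[t]=t$ and $h^{z+1}[t]=h(h^z[t],\_,\ldots,\_)$. Take the generative clause

$$p(L,X_0,\ldots,X_n)\leftarrow p\big([J\mid L],h(X_0,\ldots,X_n),s^{c_1}(X_1),\ldots,s^{c_n}(X_n)\big).$$

The display of $J$ is a new variable, and its slots are as follows.

- Slot $i$, for $1\le i\le n$, has fields $s^{c_i}(Z_i)$ and $Z_i$.
- The slot $l$ of $x_k=x_ix_j$ has fields $h^{c_i}[Z_l]$ and $Z_l$.
- Slot $0$ has fields $[\langle\rangle,\ldots,\langle\rangle\mid w]$, with $N$ initial cells, and $h^{t^*}[g]$. Here $w$ and $g$ share variables as in definition 8.

Each slot has its own variables, which occur nowhere else in the clause. A step therefore removes a cell, checks each slot separately against $J$, and changes the registers according to (2).

We show that the orbit of $C$ satisfies $[A_{t^*}]=[D_K]$. In any run from $[C]$, the first step matches $W,R_0$ against slot 0, by some substitution $\sigma$. After $t^*$ steps the list is $w\sigma$, and by (2) register 0 is $g\sigma$. So $[A_{t^*}]\subseteq[D_K]$.

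Conversely, take a ground instance $D_K\sigma$. Use its registers as $\bar R(t^*)$, and define the earlier registers by (2). Let $W$ consist of $N$ ground instances of $J$ followed by $w\sigma$. Then the first cell of $C$ matches $J$, with suitable values for its unspecified entries. The next three kinds of groups can be matched because $c$ solves $\Phi$. In the group for $x_k=x_ix_j$, choose $\bar Y=\bar R(c_i)$. Its three cells then match by (2), since $c_1=1$ and $c_k=c_ic_j$. This gives a run from $[C]$ to $D_K\sigma$.

From $D_K$, the next two resolvents are $D_{K-1}$ and $D_{K-2}$, by the equation for register 0. In the third step, $V_i$ is unified with both $s^{c_i}(U_i)$ and $s^{c_i}(X_i)$, giving $D_{K-3}$. The fourth step gives $p(w_{K-4},\_,\ldots,\_)$. In block $j$, the first two steps identify $U$ with $U'$ and impose nothing else on the remaining atom. The third step removes the display. The last block matches $J$ because $c_2=y$, and the orbit ends with $D_1,D_0$.

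For $t\ge1$, the atom $A_t$ is closed of length $t^*+K-t$. So the covered open atoms are exactly the open instances of $C$. The covered closed atoms of a checkpoint length $\ell$ are exactly the instances of $D_\ell$. The program is consistent. □

**Proof of theorem 9:** Lemma 6 reduces $S$ to problem 1. For problem 2, delete the instances of $C$ from $E^+$ and apply the same lemma. Both reductions remain valid for generative clauses.

For problem 3, a solution of $\Phi$ gives the clause of lemma 6 together with $C\leftarrow q$. Conversely, suppose that two binary clauses are consistent. One of them has the form $A\leftarrow q$ with $A\ne q$, since otherwise no example is covered.

If the other clause also had body $q$, the covered examples would be the instances of at most two atoms. The first claim in the proof of lemma 4 applies to any atom all of whose ground instances are covered. It shows that each checkpoint needs a different atom, so this case is impossible. The fact $A$ and the other clause therefore cover the same examples as the given program, and lemma 6 applies. □

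**Corollary 10** *For the problems of theorems 7 and 9, no computable function of the input bounds the size of a smallest consistent hypothesis on all solvable instances.*

**Proof:** On the instances constructed above, every consistent hypothesis contains terms with exponents $c_1,\ldots,c_n$, where $c$ solves $\Phi$ and $c_2=y$. A computable bound would therefore decide $S$. □

## 6 Discussion

The undecidability results for small programs in [7, 11, 18] concern deduction from a given program. Ours concern the existence of a program, and they do not rest on deduction being hard. In theorem 7, coverage by a constrained clause takes polynomial time. In theorem 9, every solvable instance produced by the reduction has a solution with a finite orbit. What cannot be bounded is the size of the clause.

Theorem 9 establishes Corollaries 5 and 7 of Kietz and Džeroski [12]. It strengthens the latter to ground examples and a fixed fact, and it also covers the case in which the fact must be learned. Corollary 8 refutes their Theorem 1. It also refutes the statement opening their section 3, according to which undecidability excludes both PAC-learning and consistent identification. Artificial classes with this behavior are easy to build from halting times, but ours is defined by ordinary syntactic restrictions. The gap is the largest possible, since consistency is r.e. whenever hypotheses can be enumerated and coverage is decidable.

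Theorem 7 is also tight in three syntactic respects. By proposition 4, the problem becomes decidable if the background facts are ground, if the function symbol is removed, or if the clause loses its body literal.

The closest learnability results are those of Frazier and Page [8] and Cohen [4, 5]. Frazier and Page study two-clause programs with unary function symbols. They obtain polynomial predictability at bounded arity and a hardness result at unbounded arity. Theorem 5 is an elementary result of the same kind as their positive one. Cohen gives algorithms and cryptographic lower bounds for recursive function-free programs. These lower bounds concern efficient learning. To our knowledge, it had not been proved that no algorithm at all decides consistency for one fact and one binary clause.

Several ingredients of our reductions are borrowed. Representing numbers by unknown contexts, recognizing them by commutation, and checking products against a table of partial sums go back to Goldfarb's work on second-order unification [10]. Driving a binary clause by a list with shared variables is an idea from [7, 11]. The new part is in lemmas 3 to 5, where finitely many ground examples force these devices on an otherwise arbitrary clause.

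We have not minimized the arities, and we claim no upper bound for the problems of theorem 9. We also leave open whether consistency is decidable for a single fact over a monadic signature, or for facts without repeated variables.
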